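# HIERARCHICAL LOCAL MINIMA OF THE COMPLEX-VALUED NEURAL NETWORK CAN BE ALMOST AS BAD AS A CONSTANT OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duplicating a hidden neuron of a complex-valued neural network has been claimed to produce only saddle points. For the three-layered network with the split hyperbolic tangent and the mean square error, we show how badly this can fail. Given $0<\varepsilon<1$, we construct $N$ special real input patterns with the following property. For every choice of complex targets in the unit disc and every width of at least $2N$, the global minimum is zero, but duplication produces local minima whose errors come within $\varepsilon$ of every number between $\varepsilon$ and the variance of the targets. No critical point has an error above this variance.

## 1. INTRODUCTION

Fukumizu and Amari [6] showed that duplicating a hidden neuron of a real-valued network turns a critical point into a line of critical points, part of which may consist of local minima. Ding, Li and Sun [5] recently refined this classification. Nitta [9, Theorem 4] stated that in the complex-valued network all such points are saddles. His argument divides the output weight in a non-real ratio, and assumes that the gradient then ceases to vanish. A later paper [10] claims that most hierarchical critical points are saddles. A similar non-vanishing condition appears in the saddle criterion of Fukumizu et al. [7] for networks with several outputs. For the quadratic activation, Liu [8] showed that complex weights do remove non-global local minima.

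In the other direction, Ding, Li and Sun [4] constructed non-global local minima of wide real-valued networks with smooth activations. Their inputs are generic, but their targets are chosen to suit the minimum. For sigmoid networks with one input, these targets fill a set of positive measure. Christof and Kowalczyk [3] obtained, for every non-constant target, local minima as bad as the best constant output. Their theorem needs an activation that is constant on an interval, which excludes the hyperbolic tangent.

This paper asks how much of Nitta's conclusion can hold without a hypothesis on the inputs. One might hope that it holds for almost all targets, or at least that the surviving minima have small errors. We show that both hopes fail. On one specially constructed set of $N$ inputs, with the mean square error and at least $2N$ hidden neurons, all targets in the unit disc have hierarchical local minima at every possible error level, up to a prescribed tolerance. The inputs do not depend on the targets.

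Two ideas come from earlier work: choosing a residual by linear conditions on the derivatives of a neuron [4], and obtaining a local minimum from the best approximation in a linear subspace [2, 3].

## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section fixes the model, which is that of [9]. The activation is $\varphi_C(s+it)=\tanh s+i\tanh t$, and the $L$–$H$–$1$ network computes

$$f^{(H)}(x;\theta)=\nu_0+\sum_{j=1}^H\nu_j\varphi_C(w_j^Tx),\qquad \nu_j\in\mathbf C,\quad w_j\in\mathbf C^L. \tag{1}$$

We have $\varphi_C(cz)=c\varphi_C(z)$ for $c\in\{\pm1,\pm i\}$. For inputs $x_1,\dots,x_N$ and targets $y\in\mathbf C^N$, the error function is

$$E_H(\theta)=\frac1N\sum_{n=1}^N|f^{(H)}(x_n;\theta)-y_n|^2. \tag{2}$$

For vectors indexed by the inputs, write $\|y\|^2=N^{-1}\sum|y_n|^2$ and $\mathbf 1=(1,\dots,1)$. The variance $\operatorname{Var}(y)=\min_{c\in\mathbf C}\|y-c\mathbf 1\|^2$ is the error of the best constant output. A dot denotes the usual bilinear product.

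All our inputs will be real, and we often specify an input $x$ by the linear form $a\mapsto a\cdot x$. For $a\in\mathbf R^L$ and $r\in\mathbf R^N$, put

$$\Phi(a)=(\tanh(a\cdot x_n))_n,\qquad g_r(a)=r\cdot\Phi(a). \tag{3}$$

A subset of a finite-dimensional real space $V$ *positively spans* $V$ if its non-negative combinations fill $V$. We use the following standard facts.

- A set positively spans $V$ if and only if no nonzero linear form on $V$ is non-negative on it. A finite subset then positively spans $V$ too.
- A finite family positively spans $V$ if and only if it spans $V$ and has mean zero for some strictly positive weights. This property survives small perturbations within $V$.
- Every non-negative combination can be written with at most $\dim V$ terms (Carathéodory's theorem).

## 3. LOCAL MINIMA OF THE COMPLEX-VALUED NEURAL NETWORK

This section gives a criterion for hierarchical local minima, and then constructs inputs on which the criterion applies to all bounded targets.

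### 3.1. Local minima based on the hierarchical structure

The embedding $\gamma_\lambda$ of [9] replaces a hidden neuron $(\nu,w)$ by the two neurons $(\lambda\nu,w)$ and $((1-\lambda)\nu,w)$.

**Definition 1** *A parameter is irreducible if $\nu_j\ne0$ and $w_j\neq0$ for all $j\ge1$, and no two $w_j$ differ by a factor $\pm1$ or $\pm i$. Suppose that an irreducible local minimum remains a local minimum under every finite sequence of embeddings $\gamma_\lambda$ with $0<\lambda<1$. The points obtained from it by one or more such embeddings are called hierarchical local minima.*

Irreducibility is the condition of [9, Proposition 1]. Thus the points obtained by the first embedding are among those that [9, Theorem 4] declares to be saddles.

**Proposition 1** *For any training data, every critical point of $E_H$ has error at most $\operatorname{Var}(y)$.*

*Proof.* The error is convex in $(\nu_0,\dots,\nu_H)$, so a critical point minimizes it over these variables. They can realize every constant output. (Q.E.D.)

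**Definition 2** *Let $r_1,r_2\in\mathbf R^N$ each have sum zero, and let the functions $g_{r_1},g_{r_2}$ be linearly independent. We call $(r_1,r_2)$ a trapping pair if there is a finite set $A\subset\mathbf R^L$ such that*

(i) *$g_{r_1}$ and $g_{r_2}$ vanish on $A$ and are non-negative near $A$;*

(ii) *the vectors $\Phi(a)$, $a\in A$, positively span $\{r_1,r_2\}^\perp$.*

**Proposition 2** *Let $(r_1,r_2)$ be a trapping pair. Then $\min E_H=0$ for all targets and all $H\ge N$. Let $c_1r_1+c_2r_2$ be the orthogonal projection of $y$ onto the complex span of the pair. If $\operatorname{Re}(c_1\bar c_2)>0$, then for every $H\ge2N$ there is a hierarchical local minimum with error $\|c_1r_1+c_2r_2\|^2$. Its hidden weights lie in $(1+i)\mathbf R^L$.*

*Proof.* If $g_z\equiv0$, then $z$ is a combination of $r_1,r_2$ by (ii), and so $z=0$. Hence the vectors $\Phi(a)$, $a\in\mathbf R^L$, span $\mathbf R^N$, and $N$ neurons can fit any target.

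Put

$$\mathcal V=\{f\in\mathbf C^N\mid r_1\cdot f=r_2\cdot f=0\},\qquad f_*=y-c_1r_1-c_2r_2\in\mathcal V,$$

and let $\Lambda(f)=-\operatorname{Re}\sum_{d=1}^2\bar c_d\,r_d\cdot f$. Write $v(\nu,w)=(\nu\varphi_C(w^Tx_n))_n$ for the output of one neuron. Since $\Lambda(f_*)=\Lambda(\nu_0\mathbf 1)=0$, expansion of the square gives

$$E_H(\theta)\ge\|y-f_*\|^2+\frac2N\sum_{j=1}^H\Lambda(v(\nu_j,w_j)). \tag{4}$$

Call a neuron *safe* if its output lies in $\mathcal V$ and $\Lambda\circ v\ge0$ in a neighborhood of it. By (4), safe neurons whose outputs sum to $f_*$ form a local minimum with $\nu_0=0$.

For real $a,a'$, we have

$$\Lambda(v(\nu,a+ia'))=\sum_d\big[\operatorname{Re}(-\bar c_d\nu)\,g_{r_d}(a)-\operatorname{Im}(-\bar c_d\nu)\,g_{r_d}(a')\big].$$

The angle between $c_1$ and $c_2$ is less than $\pi/2$. So there is an open sector of values $\nu$ for which both numbers $-\bar c_d\nu$ lie in the open fourth quadrant. For such $\nu$ and $a\in A$, the neuron $(\nu,(1+i)a)$ is safe and has output $(1+i)\nu\Phi(a)$. Taking two values of $\nu$ independent over $\mathbf R$, we see that these outputs positively span $\mathcal V$.

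A safe neuron remains safe when $\nu$ is multiplied by a positive number. Choose one of the above neurons, and apply Carathéodory's theorem to $f_*$ minus its output. This writes $f_*$ as a non-empty sum of at most $2N-3$ outputs of safe neurons with $w\in(1+i)A$. Take a shortest such sum.

No safe neuron has $\nu=0$ or $w=0$. Otherwise, oddness in that variable would make $\Lambda\circ v$ vanish on an open set, and hence everywhere by analyticity. This is impossible because $\Lambda\neq0$ and the outputs span $\mathbf C^N$ over $\mathbf R$. Also, safe neurons $(\nu,w)$ and $(\nu',cw)$ with $c\in\{\pm1,\pm i\}$ can be merged into the safe neuron $(\nu+c\nu',w)$. The shortest sum is therefore irreducible. Finally, $\gamma_\lambda$ preserves safety for $0<\lambda<1$. (Q.E.D.)

This also locates the gap in [9]. If $(\nu,w)$ is safe, the $w$-gradient of $\Lambda\circ v$ vanishes at $(\nu',w)$ for all $\nu'$ near $\nu$, and hence for all $\nu'$ by real linearity. Thus $\gamma_\lambda$ gives a critical point for every complex $\lambda$, contrary to [9, eqn (31)].

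It remains to find inputs on which trapping pairs approximate all bounded pairs of vectors with sum zero. Most inputs will lie in many groups, each with one weight coordinate of its own. At a point of $A$, at most one of these coordinates will be nonzero. Two shared sets of inputs, called controllers, will cancel the value and gradient contributed by that group. Their size will not depend on the number of groups.

### 3.2. Controllers

This section constructs the controllers from copies of one set of inputs.

Fix an integer $T\ge1$ and put

$$m=2\binom{5T+6}{6},\qquad M=2m+3,\qquad (p_0,p_1,p_2)=\Big(1-\frac1M,\frac1{2M},\frac1{2M}\Big).$$

Let $\mathbf R^{3T+1}$ have the standard basis $e_*$, $e_\kappa$, where $\kappa=(k,t)\in\{0,1,2\}\times\{1,\dots,T\}$. Given inputs $x_1,\dots,x_m$ in this space and $r,\zeta\in\mathbf R^m$, write

$$D_\kappa=\operatorname{diag}(\tanh'(e_\kappa\cdot x_n))_n,\qquad \psi_\zeta(a)=\sum_n r_n\zeta_n\tanh'(a\cdot x_n).$$

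Let $Z$ be the space of those $\zeta$ for which $\psi_\zeta$ and $\nabla\psi_\zeta$ vanish at every $e_\kappa$.

**Lemma 1** *There are inputs with $e_*\cdot x_n=1$, and a vector $r$ with sum zero, such that:*

(i) *$\sum_kp_k\Phi(e_{kt})=0$ for every $t$.*

(ii) *$g_r=0$, $\nabla g_r=0$ and $\nabla^2g_r=I$ at every $e_\kappa$.*

(iii) *The values and gradients of $\psi_\zeta$ at all the $e_\kappa$ can be prescribed by choosing $\zeta$.*

(iv) *For any fixed $t$, if $z\cdot D_{kt}\zeta$ is independent of $k$ for every $\zeta\in Z$, then $z\in\mathbf Rr$.*

*Proof.* On the domain

$$\Omega=\Big\{\tau\in(-1,1)^{3T}\ \Big|\ \sum_kp_k\tau_{kt}=0\text{ for all }t\Big\},$$

put $X_\kappa=\operatorname{artanh}\tau_\kappa$, $X_*=1$ and $s_\kappa=1-\tau_\kappa^2$.

The $5T$ functions $\tau_{1t},\tau_{2t},X_\kappa$ are algebraically independent. Indeed, the hyperplanes $\tau_\kappa=\pm1$ are distinct in the complex span of $\Omega$. Analytic continuation around $\tau_\kappa=1$ changes only $X_\kappa$, by $\pm\pi i$. A polynomial relation would therefore hold on $X(\tau)+\pi i\mathbf Z^{3T}$ for each $\tau$, and so is trivial. We treat these functions as polynomial variables.

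For each $t$, the forms $\tau_{0t},\tau_{1t},\tau_{2t}$ are pairwise non-proportional, so their squares are linearly independent, as are their cubes. Comparing monomials in $X$ and then degrees in $\tau$, we find that

$$1,\quad \tau_{1t},\quad \tau_{2t},\quad s_\kappa X_\alpha,\quad \tau_\kappa s_\kappa X_\alpha X_{\alpha'} \tag{5}$$

are linearly independent. Here $\alpha,\alpha'$ range over all coordinates including $*$, and the pair is unordered.

In the open subset of $\Omega$ where $s_{0t}\neq s_{1t}$ for all $t$, choose two disjoint sets of $m/2$ nodes, each of which determines the polynomials of degree at most 6. This is possible because independent analytic functions remain independent on any open subset. Take the values of $X$ at the nodes as the inputs. Then (i) holds.

Since $\tanh'X_\kappa=s_\kappa$ and $\tanh''X_\kappa=-2\tau_\kappa s_\kappa$, condition (ii) and $\sum r_n=0$ prescribe the products of $r$ with the functions (5) on the nodes. These functions remain independent after any one node is deleted. So solutions exist, and no $r_n$ is constant on the affine space of solutions. Choose a solution with all $r_n\ne0$. Then (iii) follows from the independence of the functions $s_\kappa$ and $\tau_\kappa s_\kappa X_\alpha$. Let $\mathcal U$ be their span.

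For (iv), suppress the fixed index $t$. By the definition of $Z$, the hypothesis gives $U_1,U_2\in\mathcal U$ with

$$(z_n/r_n)(s_0-s_k)=U_k\quad\text{at the }n\text{th node}\qquad(k=1,2).$$

The relation $(s_0-s_2)U_1=(s_0-s_1)U_2$ has degree at most 6, so it holds identically. The quadratics $s_0-s_1$ and $s_0-s_2$ are coprime, because $p_0>p_1+p_2$ excludes $|\tau_0|=|\tau_1|=|\tau_2|\neq0$. Hence $U_k=(s_0-s_k)P$ for a polynomial $P$. It takes the values $z_n/r_n$ at the nodes, and

$$(\tau_1^2-\tau_2^2)P=U_1-U_2\in\mathcal U.$$

The part of $P$ that is even in $\tau$ is constant, by degree. In the odd part, the coefficient $P'$ of any monomial in $X$ satisfies

$$(\tau_1^2-\tau_2^2)P'(\tau)=\sum_\kappa c_\kappa(\tau_\kappa-\tau_\kappa^3).$$

Setting the variables with index $t$ to zero shows that $c_{kt'}=0$ for $t'\ne t$. The linear terms then give $c_{kt}=cp_k$, so the right side is $-c\sum_kp_k\tau_k^3$. At $\tau_1=\tau_2=1$, the left side vanishes while this sum equals $(1-(M-1)^{-2})/M\neq0$. Thus $c=0$ and $P'=0$. Therefore $P$ is constant. (Q.E.D.)

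**Proposition 3** *Let $\beta_t,\omega_t\in\mathbf R^D$ and $v_t\in\mathbf R$ $(1\le t\le T)$ be given, and let $K>0$. There are real inputs, a weight vector $o$ on which they all equal 1, a vector $r_C\ne0$ with sum zero, a linear map $B$ from the weight space to $\mathbf R^D$ with $Bo=\mathbf 1$, and finite sets $A_t$, such that for each $t$:*

(i) *At every $a\in A_t$,*
$$Ba=\beta_t,\qquad g_{r_C}=v_t,\qquad \nabla g_{r_C}=B^T\omega_t,\qquad \nabla^2g_{r_C}-KB^TB\succ0.$$

(ii) *The orthogonal projections of $\Phi(a)$, $a\in A_t$, onto $r_C^\perp$ positively span $r_C^\perp$.*

We call this system a *controller*, and the indices $t$ its *labels*.

*Proof.* Take $x_n$ and $r$ from Lemma 1. A weight vector is now $a=(a_j)_{j\in\mathbf Z/M}$ with $a_j\in\mathbf R^{3T+1}$. The inputs are the forms

$$a_j\cdot x_n+\xi_{jn}(a),$$

where the $\xi_{jn}$ are small linear forms that do not involve the $*$ coordinates. All inputs equal 1 at $o=(e_*,\dots,e_*)$. Put $R=(r,\dots,r)$, and write $G_\xi$ for $g_R$ on these inputs. Define $Ba=M^{-1}\sum_jB'a_j$, where $B'e_{kt}=\beta_t$ and $B'e_*=\mathbf 1$.

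Let $S_t$ consist of the points $\sigma=(e_{k_jt})_j$ with at most two nonzero $k_j$. At each of them, $G_0$ has value zero, gradient zero and Hessian $I$. For small $(\xi,\mu)$, the function $G_\xi(a)-\mu\,\omega_t\cdot Ba$ thus has a unique critical point $a_\sigma$ near $\sigma$, which depends smoothly on $(\xi,\mu)$. We want to solve

$$G_\xi(a_\sigma)=\mu v_t,\qquad Ba_\sigma=\beta_t\qquad(1\le t\le T,\ \sigma\in S_t). \tag{6}$$

We regard the second equation as taking values in the image of $B'$. The equations hold at $(\xi,\mu)=(0,0)$.

*Step 1: the derivative of (6) in $\xi$ is surjective there.* A variation $\dot G$ of $G_0$ changes the left sides by $(\dot G(\sigma),-B\nabla\dot G(\sigma))$. For $j\ne j'$, we can realize $\dot G=(e_{\kappa'}\cdot a_{j'})\psi_\zeta(a_j)$. Let $\iota(\sigma)$ be the indicator of $\sigma_j=e_\kappa$, $\sigma_{j'}=e_{\kappa'}$.

By Lemma 1 (iii), we can give $\psi_\zeta$ zero values, and a nonzero gradient only at $e_\kappa$. This produces the change $(0,\iota(\sigma)b)$ for any $b$ in the image of $B'$. Prescribing a nonzero value only at $e_\kappa$ produces a change whose first component is $\iota(\sigma)$. The indicators $\iota$ span all functions on $\bigcup_tS_t$: one isolates first the points with two nonzero $k_j$, then those with one, and then those with none. This proves surjectivity.

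*Step 2: a curve of solutions with $\mu=0$.* Let $\ell$ be the linear form on $\mathbf R^{3T+1}$ with $\ell(e_{1t})=1$, $\ell(e_{2t})=-1$ and $\ell(e_{0t})=\ell(e_*)=0$ for all $t$. Choose $\zeta^1$ so that $\psi_{\zeta^1}$ has the value and gradient of $\ell$ at each $e_\kappa$. Let $\zeta^2,\dots,\zeta^{m+1}$ span $Z$. Define

$$\xi^0_j(a)=\big(\ell(a_{j+1})-\ell(a_{j-1})\big)\zeta^1+\sum_{l=2}^{m+1}\ell(a_{j+l})\zeta^l\in\mathbf R^m. \tag{7}$$

At each $\sigma$, the corresponding $\dot G$ has the value and gradient of $\sum_j\ell(a_j)(\ell(a_{j+1})-\ell(a_{j-1}))$, which is identically zero. By Step 1 and the implicit function theorem, (6) has solutions

$$\mu=0,\qquad \xi=\eta\xi^0+O(\eta^2),\qquad a_\sigma=\sigma+O(\eta^2).$$

*Step 3: positive spanning.* Fix $t$. Write $\phi_k\in\mathbf R^m$ for the vector $\Phi(e_{kt})$ of Lemma 1, and $D_k=D_{kt}$. Along the curve, $\Phi(a_\sigma)$ lies in $R^\perp$, and its $j$th block is

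$$\phi_{k_j}+\eta D_{k_j}\xi_j^0(\sigma)+O(\eta^2).$$

Let $\Pi$ be the orthogonal projection onto $\{\phi_0,\phi_1,\phi_2\}^\perp$. Apply $I-\Pi+\eta^{-1}\Pi$ to every block. This invertible map preserves $R^\perp$, since $\Pi r=r$. As $\eta\to0$, the transformed vectors tend to

$$Y_\sigma=\big(\phi_{k_j}+\Pi D_{k_j}\xi_j^0(\sigma)\big)_j\in R^\perp.$$

Give each point of $S_t$ with zero, one or two nonzero $k_j$ the probability $(M-1)/(2M)$, $1/(2M^2)$ or $1/(4M^2)$, respectively. The $k_j$ are then pairwise independent with law $(p_0,p_1,p_2)$. Both $\phi_k$ and $\ell(e_{kt})$ have mean zero under this law. Hence $Y_\sigma$ has mean zero.

Suppose that $z=(z_j)$ satisfies $z\cdot Y_\sigma=0$ on $S_t$. For $2\le l\le m+1$, take mixed differences in $k_j$ and $k_{j+l}$, keeping the other indices zero. As $M=2m+3$, the only term involving both is

$$\ell(\sigma_{j+l})\;\Pi z_j\cdot D_{k_j}\zeta^l.$$

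So $\Pi z_j\cdot D_k\zeta^l$ is independent of $k$, and Lemma 1 (iv) gives $\Pi z_j=c_jr$. Since $r\cdot D_k\zeta=\psi_\zeta(e_{kt})$, we now have

$$z\cdot Y_\sigma=\sum_jz_j\cdot\phi_{k_j}+\sum_j(c_j-c_{j+1})\ell(\sigma_j)\ell(\sigma_{j+1}).$$

Mixed differences show that the $c_j$ are equal. Single differences show that $z_j\cdot\phi_k$ is independent of $k$, and so is zero by Lemma 1 (i). Thus $z_j=\Pi z_j$ and $z\in\mathbf RR$. The $Y_\sigma$ therefore positively span $R^\perp$, and so do the $\Phi(a_\sigma)$ for small $\eta\ne0$.

*Step 4: the prescribed values.* Fix such an $\eta$ for all $t$, so small that the surjectivity of Step 1 persists and the Hessians exceed $I/2$. Then (6) has a nearby solution for every small $\mu>0$. Put $r_C=R/\mu$ and $A_t=\{a_\sigma\mid\sigma\in S_t\}$. For small $\mu$, (ii) holds by continuity, and (i) holds because the Hessians of $g_{r_C}$ exceed $I/(2\mu)$. (Q.E.D.)

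### 3.3. Linking inputs

This section provides the inputs through which a controller acts on a group. For real $a$ and $b$, put

$$\Theta(a,b)=\big(\tanh(b+la)-\tanh b\big)_{l=\pm1,\pm2}\in\mathbf R^4,\qquad \chi=\Theta_2+\Theta_{-2}-\Theta_1-\Theta_{-1}.$$

For $\beta\in\mathbf R^J$, let $h(a,\beta)=\sum_{j=1}^J\chi(a,\beta_j)$. This function is even in $a$ and vanishes at $a=0$. A subscript $a$ denotes a partial derivative.

**Definition 3** *The pair $(a,\beta)$ is admissible if*

$$h_a(a,\beta)=0,\qquad \nabla_\beta h_a(a,\beta)\ne0,\qquad h_{aa}(a,\beta)>0,\qquad h_{aa}(0,\beta)>0.$$

*The triple $(a,\beta^1,\beta^2)$ is admissible if both pairs $(a,\beta^d)$ are.*

**Lemma 2** *There is an integer $J$ such that:*

(i) *The vectors $(\tanh\beta_j)_j$ with $h_{aa}(0,\beta)>0$ positively span $\mathbf R^J$.*

(ii) *For every $k\geq1$, the vectors*
$$W=\big(a,a^3,\dots,a^{2k-1};\ (\Theta(a,\beta^d_j))_{d,j}\big)$$
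*of admissible triples positively span $\mathbf R^{k+8J}$.*

*Proof.* The constant 1, the real translates of $\tanh$ and their derivatives are linearly independent, as the positions and orders of their poles show. So the six odd functions of $b$

$$\tanh b,\quad(\Theta_1+\Theta_{-1})(1,b),\quad(\Theta_2+\Theta_{-2})(1,b),\quad\chi_a(1,b),\quad\chi_{aa}(1,b),\quad\chi_{aa}(0,b)$$

are independent modulo constants. They define a curve in $\mathbf R^6$. The finite sums of points on this curve form a group, by oddness. This group has non-empty interior by the inverse function theorem, so it is $\mathbf R^6$. Choose a list $\beta^*$ for which the six sums are $(0,0,0,0,1,1)$.

Appending a pair $b,-b$ does not change these sums. The five components of $(\Theta,\chi_a)(1,b)$ are also independent modulo constants. By appending pairs, we may therefore assume that the differences of the vectors $\Theta(1,\beta_j^*)$ span $\mathbf R^4$, and that the $b$-derivatives of $(\Theta,\chi_a)$ at the points $(1,\beta_j^*)$ span $\mathbf R^5$. Let $J$ be the length of the list.

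The set in (i) is open. The orbit of $(\tanh\beta_j^*)_j$ under permutations lies in this set and has mean zero. This proves (i).

For (ii), put $\Sigma=\sum_j\Theta(a,\beta_j)$. The map $(a,\beta)\mapsto(a,\Sigma,h_a)$ is a submersion at $(1,\beta^*)$. Hence, on admissible triples, $(a,\Sigma^1,\Sigma^2)$ takes all values near $(1,\Sigma^*,\Sigma^*)$, where $\Sigma^*$ is the value at $(1,\beta^*)$.

Suppose that $z\cdot W\ge0$ for all admissible triples. Admissibility is preserved by $a\mapsto-a$ and by separate permutations of $\beta^1$ and $\beta^2$. The average of $z\cdot W$ over these operations is a linear form in the numbers $\Sigma^d_l+\Sigma^d_{-l}$. These numbers vanish at $\Sigma^*$ and take all small values, so this non-negative form is zero. Thus $z\cdot W=0$ on every admissible triple.

Let $z_{dj}$ be the coefficient of $\Theta(a,\beta_j^d)$. Exchanging two entries in a permutation of $\beta^*$ shows that $z_{dj}-z_{dj'}$ is orthogonal to all the differences above. So $z_{dj}=z_d$ is independent of $j$. Now a polynomial in $a$ plus $z_1\cdot\Sigma^1+z_2\cdot\Sigma^2$ vanishes on an open set, which gives $z=0$. (Q.E.D.)

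### 3.4. Trapping pairs

This section assembles the inputs.

**Theorem 1** *For every $\delta>0$, there are arbitrarily large $N$ and $N$ real inputs on a hyperplane $o\cdot x=1$ with the following property. For any $y^1,y^2\in[-1,1]^N$, each with sum zero, there is a trapping pair with $\|r_d-y^d\|\le\delta$ for $d=1,2$.*

*Proof.* We fix a large integer $k$ first, and the number $Q$ of groups last.

*Step 1: types.* Let $\mathcal P=\{1,\dots,k,k^2,2k^2\}$. A *type* is a vector $\rho=(\rho_p)_{p\in\mathcal P}$ in which $\rho_1,\dots,\rho_k$ are multiples of $1/k$ in $[-3,3]$, and

$$\rho_{k^2}=-\rho_{2k^2}=k^{-2}\sum_{p\le k}p\rho_p.$$

There are finitely many types. Their entries lie in $[-3,3]$, and $\sum_{p\in\mathcal P}p\rho_p=0$. For $\eta>0$, put

$$F_\rho(a,b,\beta)=\sum_{p\in\mathcal P}\rho_p\big(\tanh(\eta pa+b)-\tanh b\big)+h(a,\beta).$$

For all $b$ and $\beta$,

$$F_\rho(0,b,\beta)=\partial_aF_\rho(0,b,\beta)=0,\qquad \partial_a^2F_\rho(0,0,\beta)=h_{aa}(0,\beta). \tag{8}$$

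Choose a finite set $\mathcal B$ of vectors $\beta$ that suffices in Lemma 2 (i). Choose a finite set $\mathcal T$ of triples that suffices in Lemma 2 (ii) with $k+2$ powers.

As $\eta\to0$, $F_\rho$ tends to $h$ locally with all derivatives. For each pair $(a,\beta)$ occurring in $\mathcal T$ and each type $\rho$, the implicit function theorem thus gives $\beta[\rho]$, tending to $\beta$, with

$$\partial_aF_\rho(a,0,\beta[\rho])=0,\qquad \partial_a^2F_\rho(a,0,\beta[\rho])>0,\qquad h_{aa}(0,\beta[\rho])>0. \tag{9}$$

All odd Taylor coefficients of $\tanh$ are nonzero, and the matrix $(p^{2l-1})_{p\in\mathcal P,\,1\le l\le k+2}$ is invertible. So an invertible linear map, depending on $\eta$, takes $(\tanh\eta pa)_p$ to $(a,a^3,\dots,a^{2k+3})+O(\eta^2)$. We can therefore fix $\eta$ so small that, for all types $\rho^1,\rho^2$, the vectors

$$\big((\tanh\eta pa)_p;\ (\Theta(a,\beta^d[\rho^d]_j))_{d,j}\big),\qquad(a,\beta^1,\beta^2)\in\mathcal T, \tag{10}$$

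positively span $\mathbf R^{k+2+8J}$.

*Step 2: the inputs.* Apply Proposition 3 with $D=J+1$, write $B=(B_0,\dots,B_J)$, and use the following labels.

- Each $\beta\in\mathcal B$ is a label, with $\beta_t=(0,\beta)$, $v_t=0$ and $\omega_t=0$.
- Each $(a,\beta,\rho)$ in (9) is a label, with $\beta_t=(0,\beta[\rho])$, $v_t=-F_\rho(a,\beta_t)$ and $\omega_t=-\nabla_{(b,\beta)}F_\rho(a,\beta_t)$.

Take $K$ so large that $\nabla^2F_\rho+K\operatorname{diag}(0,I)\succ0$ at all the points in (9). The controller does not depend on $Q$.

The final weight space consists of the vectors $(a_1,\dots,a_Q,u^1,u^2)$, where the $a_q$ are real numbers and $u^1,u^2$ are controller weights with $B_0u^1=B_0u^2$. Call this common value $b$. The inputs are the controller forms in $u^1$, the controller forms in $u^2$, and, for each group $q$, the forms

$$\eta pa_q+b\quad(p\in\mathcal P),\qquad\quad la_q+B_ju^d\quad(l=\pm1,\pm2;\ 1\le j\le J;\ d=1,2). \tag{11}$$

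All of them equal 1 at $(0,\dots,0,o,o)$. The $kQ$ inputs of the first kind with $p\le k$ are called *main inputs*.

*Step 3: the pair.* Restrict $y^d$ to the main inputs and subtract its mean there. Round the partial sums of the resulting vector to the nearest multiples of $1/k$. Each entry changes by at most $1/k$, and the total remains zero. This assigns a type $\rho^{dq}$ to each group.

Define $r_d$ to be $\rho_p^{dq}$ on the first inputs in (11). On $la_q+B_ju^d$, let it be $1$ if $|l|=2$ and $-1$ if $|l|=1$. On the $d$th controller let it be $r_C$, and elsewhere zero. Then $r_d$ has sum zero. Since $\sum_{q,p}\rho^{dq}_p=0$,

$$g_{r_d}=\sum_qF_{\rho^{dq}}(a_q,Bu^d)+g_{r_C}(u^d). \tag{12}$$

Put $\alpha=(N-kQ)/(kQ)$. The subtracted mean is at most $\alpha$ in absolute value, so

$$\|r_d-y^d\|^2\le(\alpha+1/k)^2+16\alpha+C/N,$$

where $C$ depends only on the controller. As $Q\to\infty$, we have $\alpha\to(8J+2)/k$. Since $J$ does not depend on $k$, the right side is below $\delta^2$ if $k$, and then $Q$, is large.

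*Step 4: the minima.* Let $A$ consist of two kinds of points.

- *Idle points.* All $a_q$ are zero, and each $u^d$ lies in some $A_t$ with $t\in\mathcal B$.
- *Active points.* For one $q$ and one $(a,\beta^1,\beta^2)\in\mathcal T$, we have $a_q=a$ and $u^d\in A_{(a,\beta^d,\rho^{dq})}$. All other $a_{q'}$ are zero.

Consider (12) as a function of $(a_1,\dots,a_Q,u^d)$ at such a point. By (8), a group with $a_q=0$ contributes nothing to the value or gradient. To the Hessian it contributes only a positive diagonal entry for $a_q$. The controller cancels the value and the $u^d$-gradient of an active group, whose $a_q$-derivative vanishes by (9). The choice of $K$ makes the whole Hessian positive definite.

This proves Definition 2 (i). It also shows that $g_{r_1}$ and $g_{r_2}$ are independent, since moving $u^d$ along $\ker B_0$ changes $g_{r_d}$ and not the other function.

*Step 5: positive spanning.* Suppose that $z\cdot\Phi\ge0$ on $A$. By subtracting a combination of $r_1,r_2$, we may assume that both controller parts of $z$ are orthogonal to $r_C$. We must show that $z=0$.

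The values of the forms (11) on $A$ depend only on the $a_q$ and the two labels. By Proposition 3 (ii), suitable positive averaging of $u^d$ over its set $A_t$ removes the contribution of the $d$th controller. Hence the part $z'$ of $z$ belonging to (11) also satisfies $z'\cdot\Phi\ge0$ on $A$.

When $b$ and all $a_q$ vanish, $z'\cdot\Phi$ is a linear form in the numbers $\tanh B_ju^d$. The idle points and the choice of $\mathcal B$ force this form to be zero. Subtracting it, we see that at an active point $z'\cdot\Phi$ is the product of the $q$th part of $z'$ with the vector (10). These vectors positively span, so $z'=0$.

Averaging over just one controller now shows that the other controller part is non-negative on $\Phi(A_t)$, $t\in\mathcal B$. It is zero by Proposition 3 (ii). This proves Definition 2 (ii). (Q.E.D.)

### 3.5. Errors at the local minima

This section proves the main result.

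**Theorem 2** *For every $0<\varepsilon<1$, there are arbitrarily large $N$, a dimension $L$ and real inputs $x_1,\dots,x_N$ with the following property. Let $y\in\mathbf C^N$ satisfy $|y_n|\le1$ for all $n$, and let $H\ge2N$. Then $\min E_H=0$, and for every $s$ with $\varepsilon\le s\le\operatorname{Var}(y)$ there is a hierarchical local minimum $\theta$ with*

$$|E_H(\theta)-s|<\varepsilon.$$

In particular, $\theta$ is not a global minimum. By Proposition 1, the upper end of the range is the best possible.

*Proof.* Trapping pairs may be multiplied by a positive number. By Theorem 1, we can therefore choose inputs on which any two vectors with sum zero and entries bounded by $15/\sqrt\varepsilon$ are within $\delta$ of a trapping pair. Here $\delta$ is a sufficiently small absolute multiple of $\varepsilon$, and $N\ge6$. Proposition 2 gives $\min E_H=0$.

Write the centered target as $e^{i\phi}(y^1+iy^2)$, choosing $\phi$ to maximize $\|y^1\|$. The real vectors $y^1,y^2$ are then orthogonal, with entries bounded by 2. Their norms $\sigma_1\ge\sigma_2$ satisfy $\sigma_1^2+\sigma_2^2=\operatorname{Var}(y)$.

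There are real vectors $v_1,v_2$, orthonormal for $\|\cdot\|$ and orthogonal to $\mathbf 1,y^1,y^2$, with entries bounded by 2. Indeed, a vertex of the section of $[-1,1]^N$ by at most four homogeneous equations has at least $N-4$ entries $\pm1$. We choose two such vertices in turn and normalize them.

Put $\alpha_1=\sqrt{s/\operatorname{Var}(y)}$. Put $\alpha_2=\alpha_1$ if $\sigma_2^2\ge\varepsilon/2$, and $\alpha_2=0$ otherwise. Define

$$u_d=\alpha_dy^d/\sigma_d+\sqrt{1-\alpha_d^2}\,v_d,$$

omitting the first term if $\alpha_d=0$. These vectors are orthonormal, have sum zero, and have entries bounded by $5/\sqrt\varepsilon$. The projection of $y$ onto their complex span is $e^{i\phi}(b_1u_1+ib_2u_2)$, where $b_d=\alpha_d\sigma_d$. We have

$$b_1\ge b_2\geq0,\qquad b_1^2\ge\varepsilon/2,\qquad s-\varepsilon/2\le b_1^2+b_2^2\le s.$$

In the basis $u_1\pm2u_2$, this projection has coefficients $c_\pm=e^{i\phi}(b_1/2\pm ib_2/4)$. Hence

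$$\operatorname{Re}(c_+\bar c_-)=\frac{b_1^2}4-\frac{b_2^2}{16}\ge\frac{3\varepsilon}{32}.$$

Replace this basis by a trapping pair within distance $\delta$. The basis has the fixed Gram matrix $\begin{pmatrix}5&-3\\-3&5\end{pmatrix}$, and $\|y\|\le1$. So the coefficients and the squared norm of the projection change by $O(\delta)$, with an absolute constant. Proposition 2 now gives the required local minimum. (Q.E.D.)

**Theorem 3** *The local minima of Theorem 2 have the following properties.*

(i) *They remain local minima when the hidden neurons are given trainable thresholds.*

(ii) *They give non-global local minima, with the same errors, of the real-valued $L$–$H$–$2$ hyperbolic tangent network with targets $(\operatorname{Re}y_n,\operatorname{Im}y_n)$.*

(iii) *Each has a neighborhood of initial values from which gradient flow never reaches an error below that of the minimum.*

*Proof.* (i) Since $o\cdot x_n=1$, adding a threshold $b$ has the same effect on the data as replacing $w$ by $w+bo$.

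(ii) The restriction of (1) to real inputs and $w_j\in(1+i)\mathbf R^L$ is the real-valued network with two outputs. It contains the minima by Proposition 2, and it can fit every target because the vectors $\Phi(a)$ span $\mathbf R^N$.

(iii) A local minimum of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow [1]. A trajectory that starts close enough therefore stays in a neighborhood on which the point is minimal. (Q.E.D.)

## 4. CONCLUSIONS

Complex weights alone do not remove the local minima caused by the hierarchical structure. For the split hyperbolic tangent and the mean square error, there are inputs on which every target in the unit disc with variance at least $\varepsilon$ has such a minimum within $\varepsilon$ of the error of the best constant output. This holds at every width of at least $2N$, although these networks can fit the targets exactly.

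A valid version of the saddle theorem of [9] therefore cannot rest on generic targets or on large width alone. Our inputs are real and finely tuned, their dimension grows with $N$, and the constants are large. The results make no claim about generic inputs or about holomorphic activations.
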